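\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SM}{\textsc{SoftModes}}
\newcommand{\BBM}{\textsc{BBM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Soft Rounding $k$-modes from Random Seeds:\\ Sharp Thresholds and Many Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \SM$(t)$ algorithm of Gavva, Karthik C.\ S., and Punna replaces the majority vote in $k$-modes by a random rounding whose sharpness is set by $t$. In the Boolean block model, it was known to classify every point only for two blocks, $t=1$, in-block density $p<1/2$, and sufficiently small cross-block density $q$. For two blocks and all constants $0<q<p<1$, we determine exactly which values of $t$ succeed from random seeds. Up to an explicit critical value $t^*$, three iterations suffice, and we find the sharp number of features that they need. Beyond $t^*$ the algorithm collapses with constant probability, which corrects an earlier claim. We then prove exact recovery for \SM$(1)$ with a growing number $k$ of blocks, even when all seeds lie in one block. This takes at most $2+\log_2k$ iterations if empty clusters restart at a farthest point. For fixed $k\ge3$ and random restarts, polynomially many iterations suffice up to $O(n^2\log n)$ features, and not beyond.
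\end{abstract}

\section{Introduction}

Many datasets record categories instead of measurements, such as the answers to a survey or the keywords of a document. The standard way to cluster them is the $k$-modes algorithm \cite{Hua98}. It alternately sends each point to its nearest center in Hamming distance and replaces each center by the coordinatewise majority of its cluster.

Gavva, Karthik C.\ S., and Punna \cite{GKP22} observed that this vote erases the structure of sparse data. In the symmetric case of their \emph{Boolean Block Model} (\BBM), the $n$ points are divided into blocks $C_1,\dots,C_k$ and the $d$ features into equal groups $D_1,\dots,D_k$. A point of $C_a$ has a $1$ with probability $p$ on each feature of $D_a$, and with probability $q<p$ elsewhere. If $p<1/2$, the majority vote returns the zero vector. They therefore proposed \SM$(t)$, which rounds a coordinate of frequency $z$ to $1$ with probability $z^t/(z^t+(1-z)^t)$.

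Their main theorem concerns two equal blocks, constants $q<p<1/2$, and $d$ at least a large enough power of $\log n$. It states that, with high probability, after $\mathrm{poly}(n)$ iterations $k$-modes has accuracy at most $0.51$, while \SM$(t)$ has accuracy at least $0.74$ for each finite $t$, and \SM$(1)$ makes no error if $q$ is sufficiently small. They ask whether the restriction on $q$ can be removed, and what happens for $p>1/2$. They also single out, as a much harder problem, the case of more than two blocks when several seeds share a block. We answer all three questions. For two blocks there is a sharp threshold in $t$ and another in $d$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:two}]
Take two equal blocks, any constants $0<q<p<1$, and random seeds. There are explicit numbers $t^*(p,q)\in(1,\infty]$ and $I(p,q,t)>0$ with the following properties. If $t\le t^*$, then the threshold for \SM$(t)$ to classify every point in its third iteration is $d=(\log n)/I$. If $t>t^*$ and $d\gg\log n$, then with constant probability its accuracy stays at $1/2+o(1)$ for any polynomial number of iterations.
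\end{theorem}

Since $t^*>1$, \SM$(1)$ succeeds for all $p$ and $q$ with $O(\log n)$ features. On the other hand, $t^*$ is finite whenever $p<1/2$; for instance $t^*<2$ when $p=0.3$ and $q=0.1$. For $t>t^*$ the bound $0.74$ of \cite{GKP22} therefore holds in expectation, but not with high probability. The failure is that one cluster becomes empty. This event is not addressed in \cite{GKP22}, and we show that neither keeping the old center nor restarting it at a data point repairs it.

With many blocks, random seeds almost never land in distinct blocks. We show that this does not stop \SM$(1)$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:many}]
Let $d\gg\log n$, let $k$ be at most a small power of $\min(n,d/\log n)$, and distribute the seeds among the blocks in any way. If empty clusters restart at a farthest point, then \SM$(1)$ classifies every point within $2+\log_2k$ iterations, with high probability. If they restart at a random point and $k\ge3$ is fixed, then $\mathrm{poly}(n)$ iterations suffice when $d=O(n^2\log n)$, and do not suffice when $d\gg n^2\log n$.
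\end{theorem}

The formal statement allows unequal blocks and a vanishing gap $p-q$. It also covers the corrupted codewords model, which was studied only experimentally in \cite{GKP22}.

Here is the idea. Under \SM$(1)$, a point moves to the cluster in which its own block has the largest share. After the first iteration, a block without a seed is spread over all the clusters in random proportions. We prove that this rules out near-ties for the largest share of every block. So the second iteration moves each block as a whole, and any surplus center loses all its points and becomes free. For $t>1$ a second effect appears: a purer cluster produces a heavier center, which repels sparse points. The value $t^*$ is where this repulsion can first outweigh the attraction.

\subsection{Related Works}

The closest work is \cite{GKP22}, and we know of no later analysis of \SM. From it we take the division into cases by the blocks of the seeds, and the idea that fluctuations of the seeds break the symmetry.

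Other algorithms are known to recover such models. Lyu and Gu \cite{LG25} attain the optimal error exponent for Bernoulli mixtures by a spectral step and a likelihood refinement. Ndaoud, Sigalla, and Tsybakov \cite{NST19} treat sparse bipartite block models. Our results concern what \SM\ achieves without such an initialization; Remark~\ref{rem:opt} compares the exponents.

For Gaussian mixtures, Lu and Zhou \cite{LZ16} and Wu and Zhou \cite{WZ19} analyze Lloyd's algorithm and EM from random starts with two symmetric components. With many components, EM from random data points can fail \cite{JZB16}. Dasgupta and Schulman \cite{DS00} succeed by starting with extra centers and pruning them. We use exactly $k$ centers, and restart one only after the algorithm has emptied its cluster. The farthest-point restart is a step of the traversal of Gonzalez \cite{Gon85}. Our lower bound for large $d$ comes from the pull of a point on its own center, an effect studied for Lloyd's algorithm by Lederman et al.\ \cite{LSC26}. To exclude near-ties we use a one-sided form of the perturbative coupling of Chatterjee \cite{Cha19}.

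\section{The \SM\ Algorithm and the Model}\label{sec:prelim}

In this section we fix the model and the algorithm, and describe the first iteration. We write w.h.p.\ for ``with probability tending to $1$'', and $\Phi$ for the standard normal distribution function.

\paragraph{Bernoulli mixtures.}
Fix $\kappa\in(0,1/2]$. The set $[n]$ is partitioned into $k\ge2$ \emph{blocks} $C_a$, of relative sizes $w_a=|C_a|/n$. The points $x_u\in\{0,1\}^d$ have mutually independent entries, and $\E x_u=\mu_a\in[\kappa,1-\kappa]^d$ for $u\in C_a$. The symmetric \BBM\ is a special case, and we call it \emph{balanced} if all $w_a$ are equal. Write $|x|$ for the sum of the entries of $x$. The Hamming distance is
\[
H(x,c)=|x|+\ip{c}{\one-2x}.
\]
With $y_a=\one-2\mu_a$, the expected distance between distinct points of $C_a$ and $C_b$ is
\[
\delta_{ab}=|\mu_a|+\ip{\mu_b}{y_a}=\tfrac12\bigl(d-\ip{y_a}{y_b}\bigr).
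\]
For nonempty $S\subseteq[n]$, the \emph{share} of block $a$ in $S$ is $\pi_a(S)=|S\cap C_a|/|S|$. Let $m_S$ be the average of the points of $S$, and let $\bar m_S=\sum_a\pi_a(S)\mu_a$.

\paragraph{Soft rounding.}
For finite $t\ge1$ let $f(z)=f_t(z)=z^t/(z^t+(1-z)^t)$, applied to vectors coordinatewise. A \emph{center with source $S$} is a random binary vector with independent coordinates and mean $f(m_S)$. In particular, the data point $x_v$ is a center with source $\{v\}$.

The initial centers, or \emph{seeds}, are $k$ data points $s_1,\dots,s_k$ whose indices are distinct and independent of the entries. They are \emph{uniform} if the indices are uniformly random. Iteration $r$ of \SM$(t)$ assigns each point to a nearest center, with ties broken at random. This gives the \emph{clusters} $P^r=(P^r_1,\dots,P^r_k)$. It then draws, independently, a new center with source $P^r_i$ for each nonempty cluster. We call $P^r$ \emph{planted} if its clusters are the blocks. Misclassified points are counted under the best matching of clusters to blocks.

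\paragraph{Empty clusters and termination.}
The update is undefined for an empty cluster, so we consider three rules.
\begin{itemize}
\item \emph{Keep:} retain the previous center.
\item \emph{Random:} take a uniformly random data point.
\item \emph{Farthest:} after the nonempty clusters have drawn their centers, each empty cluster in turn takes a data point farthest from the set of new centers chosen so far.
\end{itemize}
We define $P^r$ for all $r\ge1$. The stopping rule of \cite{GKP22} halts when $P^r=P^{r-1}$, and we say explicitly when we use it.

\paragraph{Probabilistic tools.}
Besides Hoeffding's inequality, we use three facts. First, w.h.p.\ the centered data matrix has operator norm $O(\sqrt{n+d})$ \cite[Theorem 4.4.5]{Ver18}. On this event,
\begin{equation}\label{eq:op}
\|m_S-\bar m_S\|_2=O\bigl(\sqrt{(n+d)/|S|}\bigr)\qquad\text{for all nonempty }S.
\end{equation}
Second, let $\Pr_m$ be the product law on a Boolean cube with mean $m$. Put $\chi=\sum_l(m'_l-m_l)^2/(m_l(1-m_l))$, with $0/0=0$. The likelihood ratio of $\Pr_{m'}$ to $\Pr_m$ has second moment at most $e^\chi$. By Cauchy--Schwarz, every event $\mathcal E$ satisfies
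\begin{equation}\label{eq:chi}
{\textstyle\Pr_{m'}}[\mathcal E]^2\le e^{\chi}\,{\textstyle\Pr_m}[\mathcal E],\qquad
\bigl|{\textstyle\Pr_{m'}}[\mathcal E]-{\textstyle\Pr_m}[\mathcal E]\bigr|\le\sqrt{e^\chi-1}.
\end{equation}
Third, let $X_l\in\mathbb R^k$ be independent centered vectors whose sum has invertible covariance $\Sigma$. On every measurable convex set, the law of the sum and $N(0,\Sigma)$ differ by at most $(42k^{1/4}+16)\sum_l\E\|\Sigma^{-1/2}X_l\|_2^3$. This is Bentkus's Berry--Esseen bound, in the form of \cite[Theorem 1.1]{Rai19}.

\paragraph{The first iteration.}
Fix the indices of the seeds, and define $k\times k$ matrices by
\[
g_{ai}=\frac{\ip{s_i}{y_a}}{\sqrt d},\qquad
\hat\Sigma^a_{ij}=\frac4d\sum_{l=1}^d\mu_{al}(1-\mu_{al})s_{il}s_{jl},\qquad
\Sigma^a=\E\hat\Sigma^a.
\]
The diagonal entries of $\Sigma^a$ are at most $1$. Since the seeds are independent, $\Sigma^a\succeq4\kappa^2(1-\kappa)^2\,\mathrm{Id}\succeq\kappa^2\,\mathrm{Id}$. Let $Z^a\sim N(0,\Sigma^a)$, and define the deterministic function
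\[
Q_{ai}(g)=\Pr_{Z^a}\bigl[g_{ai}+Z^a_i<g_{aj}+Z^a_j\text{ for all }j\ne i\bigr].
\]

\begin{lemma}\label{lem:first}
Let $0<\eps\le1/k$. With probability at least $1-2\eps^3$, for all $a$ and $i$,
\[
|P^1_i\cap C_a|/n=w_aQ_{ai}(g)+O_\kappa\bigl(\eps^{-3}\min(n,d)^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}
Each entry of $\hat\Sigma^a$ has variance at most $1/d$. By Markov's inequality, $\|\hat\Sigma^a-\Sigma^a\|_F\le\eps^{-3}d^{-1/2}$ for all $a$, except with probability $\eps^3$. Condition on such seeds. We may assume $\eps^{-3}d^{-1/2}\le\kappa^2/2$, since otherwise the claim is trivial. Then $\hat\Sigma^a\succeq\kappa^2\,\mathrm{Id}/2$.

Let $u\in C_a$ not be a seed. The vector $\bigl((H(x_u,s_i)-|x_u|)/\sqrt d-g_{ai}\bigr)_i$ has covariance $\hat\Sigma^a$. It is a sum of $d$ independent centered vectors of norm at most $2\sqrt{k/d}$. The event that $u$ joins cluster $i$ lies between an open convex set and its closure. So replacing the vector by $N(0,\hat\Sigma^a)$ changes the probability of this event by $O_\kappa(k^{7/4}d^{-1/2})$.

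Let $\nu_i\in[-1/2,1/2]$ be the eigenvalues of $(\Sigma^a)^{-1/2}(\hat\Sigma^a-\Sigma^a)(\Sigma^a)^{-1/2}$. The relative entropy of $N(0,\hat\Sigma^a)$ with respect to $N(0,\Sigma^a)$ is $\frac12\sum_i(\nu_i-\log(1+\nu_i))\le\sum_i\nu_i^2$. By Pinsker's inequality, $u$ therefore joins cluster $i$ with probability $Q_{ai}(g)+O_\kappa(\eps^{-3}d^{-1/2})$.

Given the seeds, the other points are assigned independently. By Chebyshev's inequality, all $k^2$ counts are within $\eps^{-3}\sqrt n$ of their means, except with probability $k^2\eps^6\le\eps^3$. The seeds change each count by at most $k$.
\end{proof}

\section{Theoretical Performance of \SM\ with Two Blocks}\label{sec:two}

In this section we study the balanced symmetric \BBM\ with $k=2$. If $p<1/2$, let $t^*(p,q)$ be the solution $t>1$ of
\begin{equation}\label{eq:tstar}
(1-2p)f_t(p)+(1-2q)f_t(q)=2(1-p-q)\,f_t\Bigl(\frac{p+q}2\Bigr).
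\end{equation}
Lemma~\ref{lem:h} shows that it exists and is unique. Set $t^*(p,q)=\infty$ if $q\le1/2\le p$, and $t^*(p,q)=t^*(1-q,1-p)$ if $q>1/2$. Next, with $\varphi_z(\theta)=\log(ze^{-\theta}+(1-z)e^\theta)$, let
\[
\Lambda=\tfrac12f(p)(1-f(q))\,(\varphi_p+\varphi_{1-q})+\tfrac12f(q)(1-f(p))\,(\varphi_q+\varphi_{1-p}),
\qquad I=-\min_{\theta\in\mathbb R}\Lambda(\theta).
\]
We have $\Lambda(0)=0$, $\Lambda'(0)=-(p-q)(f(p)-f(q))<0$, and $\Lambda(\theta)\to\infty$ as $|\theta|\to\infty$. Hence $0<I<\infty$.

\begin{theorem}\label{thm:two}
Let $0<q<p<1$, $t\ge1$, and $A>0$ be constants, and let $n,d\to\infty$. Run \SM$(t)$ on the balanced symmetric \BBM\ with $k=2$, from uniform seeds, with any of the three rules for empty clusters.
\begin{enumerate}
\item[(a)] Let $t\le t^*$. For each fixed $r\ge2$, w.h.p.\ $P^r$ misclassifies at most $n/d$ points. For each fixed $r\ge3$,
\[
\Pr[P^r\text{ is planted}]\to
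\begin{cases}1&\text{if }\liminf Id/\log n>1,\\ 0&\text{if }\limsup Id/\log n<1.\end{cases}
\]
\item[(b)] Let $d/\log n\to\infty$. There is a number $\psi=\psi(p,q,t)$, with $\psi=0$ for $t\le t^*$ and $0<\psi<1/2$ for $t>t^*$, such that the following holds. With probability $1-\psi+o(1)$, every $P^r$ with $2\le r\le n^A$ is planted. With probability $\psi+o(1)$, every such $P^r$ has a cluster of at least $n-1$ points.
\end{enumerate}
\end{theorem}

Complementing all bits and exchanging $D_1$ with $D_2$ replaces $(p,q)$ by $(1-q,1-p)$. This preserves the algorithm and the value of $I$, so we assume $q\le1/2$. The distance from a point to a center will be governed by the following function of the share $\pi$ of its block in the source:
\[
h(\pi)=(1-2p)\,f\bigl(q+\pi(p-q)\bigr)+(1-2q)\,f\bigl(p-\pi(p-q)\bigr).
\]
Equation~\eqref{eq:tstar} says that $h(1)=h(1/2)$.

\begin{lemma}\label{lem:h}
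\begin{enumerate}
\item[(i)] The function $f$ is $t$-Lipschitz, and $h(\pi)<h(1-\pi)$ for $\pi>1/2$.
\item[(ii)] Let $p<1/2$. Then $h$ is strictly decreasing on $[0,1/2]$ and convex on $[0,1]$, strictly so if $t>1$. Equation~\eqref{eq:tstar} has a unique solution $t^*>1$, and $h(1)-h(1/2)$ has the sign of $t-t^*$.
\item[(iii)] If $t\le t^*$, then $h(\pi)<h(\pi')$ whenever $\pi'<1/2<\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_z=\log((1-z)/z)$. Then $f_t(z)=1/(1+e^{t\ell_z})$ and
\[
f'(z)=t\,\frac{\cosh^2(\ell_z/2)}{\cosh^2(t\ell_z/2)}\in(0,t].
\]
Also $h(\pi)-h(1-\pi)=-2(p-q)\bigl[f(q+\pi(p-q))-f(p-\pi(p-q))\bigr]$. This proves (i).

For $t>1$, the ratio $\cosh x/\cosh tx$ strictly decreases in $x>0$. So $f$ is strictly convex on $(0,1/2)$, and for $t=1$ it is linear. When $p<1/2$, this gives the convexity of $h$. Moreover,
\[
h'(\pi)=(p-q)\bigl[(1-2p)f'(q+\pi(p-q))-(1-2q)f'(p-\pi(p-q))\bigr]
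\]
is negative for $\pi\le1/2$, since $0<1-2p<1-2q$ and the first argument of $f'$ is at most the second.

Now view $F(t)=h(1)-h(1/2)$ as a function of all real $t$. It is a combination of the three functions $f_t(z)$, $z\in\{p,q,(p+q)/2\}$, with coefficients summing to zero. Since $f_{-t}=1-f_t$, the function $F$ is odd. We have $F(1)=-(p-q)^2<0$. For large $t$ the term $f_t(p)$ dominates, so $F(t)>0$. Thus $F$ has an odd number of zeros in $(1,\infty)$, counted with multiplicity.

On the other hand, $F(t)\prod_z(1+e^{t\ell_z})$ is a combination of at most six real exponentials, because its constant term cancels. By Rolle's theorem it has at most five real zeros with multiplicity. As $F$ is odd, at most two of them are positive. So exactly one lies in $(1,\infty)$, proving (ii).

For (iii), if $p<1/2$ then $h(\pi)\le\max(h(1/2),h(1))=h(1/2)<h(\pi')$. If $q\le1/2\le p$, the formula for $h'$ shows that $h$ strictly decreases on $[0,1]$.
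\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We work on the event \eqref{eq:op}. Fix a small $\zeta>0$. Call a point \emph{regular} if its number of ones in each of $D_1,D_2$ is within $\zeta d$ of its expectation. A point is irregular with probability at most $4e^{-4\zeta^2d}$.

Let $u\in C_a$ be regular, and let $c$ be a center whose source $S$ has at least $\zeta n$ points. Given the data and the past, and for large $n,d$, we claim that with probability at least $1-2e^{-2\zeta^2d}$,
\begin{equation}\label{eq:score2}
\Bigl|H(x_u,c)-|x_u|-\frac d2\,h(\pi_a(S))\Bigr|\le6\zeta d.
\end{equation}
Indeed, with this probability $\ip{c}{\one-2x_u}$ is within $\zeta d$ of $\ip{f(m_S)}{\one-2x_u}$. By \eqref{eq:op} and the Lipschitz bound, $\|f(m_S)-f(\bar m_S)\|_1=o(d)$. Since $f(\bar m_S)$ is constant on each feature group, replacing $x_u$ by $\mu_a$ then costs at most $4\zeta d$. Finally, $\ip{f(\bar m_S)}{y_a}=\frac d2h(\pi_a(S))$.

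Call a partition \emph{$\zeta$-decisive} if both clusters have at least $\zeta n$ points and, for each block, the values of $h$ at its two shares differ by more than $24\zeta$. The block \emph{prefers} the cluster with the smaller value. By \eqref{eq:score2},
\begin{equation}\label{eq:errors}
\E\bigl[\one_{\{\eqref{eq:op}\text{ holds, }P^r\text{ is }\zeta\text{-decisive}\}}\cdot\#\{\text{points not in their preferred cluster in }P^{r+1}\}\bigr]\le8ne^{-2\zeta^2d}.
\end{equation}
We now examine $P^1$. Each of the following cases has probability $1/2+o(1)$.

\medskip\noindent\emph{Case 1: The seeds lie in different blocks.}
Say $s_a\in C_a$. Then $\E g_{12}-\E g_{11}=\E g_{21}-\E g_{22}=(p-q)^2\sqrt d$, while each $g_{ai}$ has variance at most $1$. By Lemma~\ref{lem:first} with $\eps=\min(n,d)^{-1/10}$, w.h.p.\ $P^1$ misclassifies $o(n)$ points. Since $h(1)<h(0)$, any such partition is $\zeta$-decisive for small $\zeta$, and the blocks prefer different clusters.

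\medskip\noindent\emph{Case 2: The seeds lie in the same block.}
Say both lie in $C_1$. Let $\alpha$ and $\beta$ be the fractions of $C_1$ and $C_2$ that join cluster $1$. We have $Q_{a1}(g)=\Phi((g_{a2}-g_{a1})/\sigma_a)$, where $\sigma_a^2=\mathrm{Var}(Z^a_1-Z^a_2)$ is a positive constant. By Lemma~\ref{lem:first} and the central limit theorem, $(\alpha,\beta)$ converges in distribution to
\[
\left(\Phi\Bigl(\frac{(1-2p)W_1+(1-2q)W_2}{\sigma_1}\Bigr),\ \Phi\Bigl(\frac{(1-2q)W_1+(1-2p)W_2}{\sigma_2}\Bigr)\right),
\]
where $W_1\sim N(0,p(1-p))$ and $W_2\sim N(0,q(1-q))$ are independent. If $p+q\ne1$, this limit has a positive density on $(0,1)^2$. If $p+q=1$, the two numerators are opposite and almost surely nonzero. In either case $\alpha\ne\beta$ almost surely in the limit. The shares of $C_1$ in the two clusters,
\[
\pi=\frac{\alpha}{\alpha+\beta},\qquad\pi'=\frac{1-\alpha}{2-\alpha-\beta},
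\]
then lie strictly on opposite sides of $1/2$. The shares of $C_2$ are $1-\pi$ and $1-\pi'$.

If $t\le t^*$, Lemma~\ref{lem:h}(iii) shows that in the limit the blocks strictly prefer different clusters. We set $\psi=0$.

Let $t>t^*$, so that $p<1/2$ and $p+q<1$. The map $(\alpha,\beta)\mapsto(\pi,\pi')$ is a diffeomorphism from $\{\alpha\ne\beta\}$ onto the pairs in $(0,1)^2$ lying on opposite sides of $1/2$. Its inverse is $(\alpha,\beta)=\frac{1-2\pi'}{\pi-\pi'}\,(\pi,1-\pi)$. So the limit of $(\pi,\pi')$ has a positive density on these pairs. Since $h$ is strictly convex, both preferences are almost surely strict. Near $(\pi,\pi')=(3/4,1/4)$ the blocks prefer different clusters, by Lemma~\ref{lem:h}(i). Near $(1,1/2)$ both prefer cluster $2$, because $h(1)$ and $h(0)$ both exceed $h(1/2)$. Let $2\psi\in(0,1)$ be the limiting probability in this case that they prefer the same cluster.

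\medskip
In both cases, the probability that $P^1$ is $\zeta$-decisive tends to $1$ as first $n,d\to\infty$ and then $\zeta\to0$.

\medskip\noindent\emph{Proof of (a).}
By \eqref{eq:errors} and Markov's inequality, w.h.p.\ $P^2$ misclassifies at most $n/d$ points. Such a partition is again decisive, so the same holds for each fixed $r\ge2$. If $d>n$, this already means that $P^r$ is planted. So assume $d\le n$ and $r\ge3$.

Label the clusters of $P^{r-1}$ to match the blocks. If it misclassifies at most $n/d$ points, then \eqref{eq:op} gives $\|f(m_{P^{r-1}_a})-f(\mu_a)\|_2=O(1)$. Consider an \emph{ideal} iteration, whose centers $c_1,c_2$ are drawn with means $f(\mu_1),f(\mu_2)$, independently of the data. Given the data, the past, and the tie-breaking choices, \eqref{eq:chi} compares the real and ideal pairs of centers with $\chi=O(1)$. After averaging and applying Jensen's inequality, any event of ideal probability $o(1)$ has real probability $o(1)$. It therefore suffices to analyze the ideal iteration.

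For $u\in C_1$, the difference $W=H(x_u,c_2)-H(x_u,c_1)$ is, given the centers, a sum of independent signs. There is one sign for each coordinate where the centers differ, and it is $+1$ when $x_u$ agrees with $c_1$. There are four types of such coordinates:
\[
\begin{array}{c|c|c|c}
\text{group}&(c_{1l},c_{2l})&\text{limiting fraction of }[d]&\Pr[+1]\\\hline
D_1&(1,0)&f(p)(1-f(q))/2&p\\
D_2&(0,1)&f(p)(1-f(q))/2&1-q\\
D_2&(1,0)&f(q)(1-f(p))/2&q\\
D_1&(0,1)&f(q)(1-f(p))/2&1-p
\end{array}
\]
Condition on centers whose four fractions are within $o(1)$ of these limits, as happens w.h.p. Then $d^{-1}\log\E e^{-\theta W}\to\Lambda(\theta)$ for all $\theta$. Since $\Lambda$ is finite and differentiable, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ98} gives a large deviation principle for $-W/d$, whose rate is the Legendre transform of $\Lambda$. As $\Lambda'(0)<0$ and $0$ is interior to the range of $\Lambda'$, both $\Pr[W<0]$ and $\Pr[W\le0]$ equal $e^{-(I+o(1))d}$. The same holds for $C_2$ by symmetry.

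Thus the $n$ points err independently, each with probability $e^{-(I+o(1))d}$. If $\liminf Id/\log n>1$, then w.h.p.\ none errs. If $\limsup Id/\log n<1$, then w.h.p.\ at least one and at most $o(n)$ err.

\medskip\noindent\emph{Proof of (b).}
Now $e^{-2\zeta^2d}=n^{-\omega(1)}$. So w.h.p.\ \eqref{eq:score2} holds for all points and all sources of size at least $\zeta n$ that occur in the first $n^A$ iterations. If the blocks prefer different clusters of $P^1$, then $P^2$ is planted, and it stays planted because $h(1)<h(0)$. This has probability $1-\psi+o(1)$.

With probability $\psi+o(1)$, all points instead join one cluster in $P^2$, say cluster $2$. Here we may assume $t>t^*$. We show that the collapse persists. Each comparison below is strict almost surely in the limit. Hence it holds with a fixed margin outside an event of arbitrarily small probability, and we take $\zeta$ much smaller than this margin. A source with at least $n-1$ points has value $h(1/2)+o(1)$ in \eqref{eq:score2}, for both blocks.

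Suppose center $1$ is kept. One block had share below $1/2$ in $P^1_1$, so its value for center $1$ exceeds $h(1/2)$. The other block had share below $1/2$ in $P^1_2$ and still preferred cluster $2$, so its value for center $1$ also exceeds $h(1/2)$. Thus cluster $1$ stays empty.

Suppose instead that center $1$ is a data point $x_v$. By Hoeffding's inequality and $\delta_{12}>\delta_{11}=\delta_{22}$, w.h.p.\ all pairs $u\ne v$ satisfy
\[
H(x_u,x_v)-|x_u|\ge\frac d2\bigl[(1-2p)p+(1-2q)q\bigr]-o(d)\ge\frac d2\,h(1)-o(d).
\]
The last step uses $f(z)\le z$ on $[0,1/2]$. Since $h(1)>h(1/2)$, no point except $v$ joins cluster $1$. Its next center is again a data point, and the argument repeats.
\end{proof}

\begin{remark}\label{rem:opt}
Part (b) also applies under the stopping rule with a cap of $n^A$ iterations. The expected accuracy tends to $1-\psi/2>3/4$.

If $q<1/2<p$ and $t\to\infty$, then $\Lambda\to\frac12(\varphi_p+\varphi_{1-q})$, and so
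\[
I\to-\log\bigl(\sqrt{pq}+\sqrt{(1-p)(1-q)}\bigr).
\]
This is the optimal error exponent per feature, which is that of a classifier who knows $\mu_1$ and $\mu_2$; see \cite{LG25}. In this range, three iterations from random seeds with a large constant $t$ come arbitrarily close to the optimal number of features.
\end{remark}

\section{Theoretical Performance of \SM\ with Many Blocks}\label{sec:many}

In this section $t=1$. Call a Bernoulli mixture \emph{$\eps$-equidistant} if there is a number $\delta$ such that, for all $a\ne b$,
\[
w_a\ge\eps,\qquad|\delta_{ab}-\delta|\le2\sqrt{d\log(1/\eps)},\qquad\Delta_a:=\delta-\delta_{aa}\ge\eps d.
\]
This forces $k\le1/\eps$, and it remains true when $\eps$ is decreased. The symmetric \BBM\ has equal $\delta_{aa}$, and $\delta_{ab}-\delta_{aa}=2(p-q)^2d/k$ for $a\ne b$. So it is $\eps$-equidistant whenever $\min_aw_a\ge\eps$ and $2(p-q)^2/k\ge\eps$.

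\begin{theorem}\label{thm:many}
For every $\kappa$ there is $\gamma>0$ such that the following holds for \SM$(1)$ as $M:=\min(n,d/\log n)\to\infty$. Let $A>0$ be a constant. In (a) and (b), the seeds may lie in any blocks.
\begin{enumerate}
\item[(a)] Let the mixture be $M^{-\gamma}$-equidistant. If $k=2$, then w.h.p.\ $P^2$ is planted. If $\delta_{11}=\dots=\delta_{kk}$ and the farthest rule is used, then w.h.p.\ $P^{2+\lfloor\log_2k\rfloor}$ is planted. In both cases, w.h.p.\ the stopping rule returns the planted partition at most one iteration later.
\item[(b)] Let the mixture be $\eps_0$-equidistant for a constant $\eps_0>0$, and let $d\le An^2\log n$. With the random rule, w.h.p.\ $P^r$ is planted for $r=n^{K}$, where the integer $K$ depends only on $\kappa,\eps_0,A$.
\item[(c)] Take the balanced symmetric \BBM\ with constants $k\ge3$ and $0<q<p<1$, and uniform seeds. Suppose that the keep rule is used, or that the random rule is used and $d/(n^2\log n)\to\infty$. Then, with probability bounded away from zero, no $P^r$ with $r\le n^A$ is planted.
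\end{enumerate}
\end{theorem}

We use the parameters
\[
\eps=M^{-\gamma},\quad B=2\sqrt{\log(1/\eps)},\quad\rho=\eps^{1+128/\kappa^2},\quad\tau=\eps^{10}\rho^2,\quad\lambda=\sqrt{d\log n},
\]
and choose $\gamma$ so that $\tau=M^{-1/20}$. Note that $\lambda\le dM^{-1/2}$ and $B\sqrt d\le2\lambda$. In all three parts the mixture is $\eps$-equidistant for large $M$.

By Hoeffding's inequality, w.h.p.\ all distances between distinct data points are within $2\lambda$ of their expectations. Given such data, let $c$ be a center with source $S$, and let $L\ge2$ be a constant. Except with probability $2n^{1-2L^2}$, for all $a$ and all $u\in C_a$,
\begin{equation}\label{eq:score}
\Bigl|H(x_u,c)-\Bigl(\delta-\Delta_a\pi_a(S)-\frac{\delta_{aa}\one_{\{u\in S\}}}{|S|}\Bigr)\Bigr|\le(L+4)\lambda.
\end{equation}
Indeed, since $t=1$, the mean of $H(x_u,c)$ is $|S|^{-1}\sum_{v\in S}H(x_u,x_v)$. This is within $4\lambda$ of the expression in parentheses, and Hoeffding's inequality gives the rest. The source may depend on the data and the past. For large enough $L$, w.h.p.\ \eqref{eq:score} holds for all centers during any given polynomial number of iterations.

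The main step is to show that the first iteration leaves no near-ties.

\begin{lemma}\label{lem:ties}
Suppose some block contains no seed. Then w.h.p.\ every cluster of $P^1$ has at least $\tau n$ points, and every block $a$ has a \emph{favorite} cluster $i$, meaning that $\pi_a(P^1_i)\ge\pi_a(P^1_j)+\tau$ for all $j\ne i$.
\end{lemma}

\begin{proof}
Call seed $i$ \emph{eligible} for block $a$ if it lies in $C_a$, or if $C_a$ contains no seed. By \eqref{eq:score}, w.h.p.\ every point joins a seed eligible for its block. Every seed is eligible for at least two blocks, namely its own and one without a seed.

Let $\mathcal R$ be the box of matrices within $2B$ of $\E g$ in every entry. By Hoeffding's inequality, $g$ is within $B$ of $\E g$ in every entry, except with probability $2k^2e^{-2B^2}\le2\eps^6$. If $s_i\in C_b$, then $\E g_{ai}=(\delta_{ab}-|\mu_a|)/\sqrt d$. Hence, if $i$ is eligible for $a$, then $\E g_{aj}-\E g_{ai}\ge-2B$ for all $j$, and $g_{aj}-g_{ai}\ge-6B$ throughout $\mathcal R$.

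\medskip\noindent\emph{Step 1: Bounds on $Q$.}
We claim that, throughout $\mathcal R$,
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_{ai}&\ge\rho&&\text{if $i$ is eligible for $a$},\\
-\partial Q_{ai}/\partial g_{ai}&\ge\rho&&\text{if $i$ and some other seed are eligible for $a$}.
\end{aligned}
\end{equation}
Since $\Sigma^a\succeq\kappa^2\,\mathrm{Id}$, we can write $Z^a=\kappa\xi+Z'$, where $\xi$ is standard normal and $Z'$ is an independent centered Gaussian. The variable
\[
T=\min_{j\ne i}(g_{aj}+Z^a_j)-g_{ai}-Z'_i
\]
is independent of $\xi_i$. Thus $Q_{ai}=\E\,\Phi(T/\kappa)$ and $-\partial Q_{ai}/\partial g_{ai}=\kappa^{-1}\E\,\Phi'(T/\kappa)$.

With probability at least $1-2ke^{-B^2/2}\ge1/2$, the $k$ Gaussians appearing in $T$ all lie in $[-B,B]$. Then $T\ge-8B$, and also $T\le8B$ if another seed is eligible. We have $\Phi'(8B/\kappa)=\eps^{128/\kappa^2}/\sqrt{2\pi}$, and $\Phi(-x)\ge\Phi'(x)/(2x)$ for $x\ge1$. So \eqref{eq:Q} holds for small $\eps$.

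\medskip\noindent\emph{Step 2: Monotonicity of the shares.}
Define
\[
V_{ai}=\sum_{e\ne a}w_eQ_{ei},\qquad\Pi_{ai}=\frac{w_aQ_{ai}}{w_aQ_{ai}+V_{ai}}.
\]
Every seed is eligible for some block other than $a$, so $V_{ai}\ge\eps\rho$ on $\mathcal R$. The denominator of $\Pi_{ai}$ therefore lies in $[\eps\rho,1]$. By Lemma~\ref{lem:first}, w.h.p.\ all clusters have at least $\tau n$ points, and
\begin{equation}\label{eq:shares}
\pi_a(P^1_i)=\Pi_{ai}(g)+O(\eps^{-5}\rho^{-1}M^{-1/2})=\Pi_{ai}(g)+o(\tau).
\end{equation}
In particular, the share of a block is at least $\tau$ at an eligible seed, and it is zero at any other seed. It remains to separate the shares at eligible seeds.

Fix a block $a$, distinct seeds $i,j$ eligible for it, and any block $b\ne a$. Put $\Psi=\Pi_{ai}-\Pi_{aj}$. Each $Q_{e\cdot}$ depends only on row $e$ of $g$. Lowering $g_{ai}$ raises $Q_{ai}$ and lowers $Q_{aj}$. Since $\partial\Pi_{ai}/\partial Q_{ai}\ge w_aV_{ai}\ge\eps^2\rho$, this raises $\Psi$ at rate at least $\eps^2\rho^2$ on $\mathcal R$. Raising $g_{bi}$ lowers $V_{ai}$ and raises $V_{aj}$, so it cannot lower $\Psi$.

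Let $\zeta=\eps^6$. Obtain $g^*$ from $g$ by lowering $g_{ai}$ by $\zeta\Delta_a/d$ and raising $g_{bi}$ by $\zeta\Delta_b/d$. Both amounts lie in $[\eps^7,2\zeta]$. If $g$ is within $B$ of $\E g$, these moves stay in $\mathcal R$, and
\begin{equation}\label{eq:gain}
\Psi(g^*)\ge\Psi(g)+\eps^9\rho^2=\Psi(g)+\tau/\eps.
\end{equation}

\medskip\noindent\emph{Step 3: Perturbing one seed.}
Let $s'_i$ have independent coordinates and mean $\E s_i+\zeta(\mu_a-\mu_b)/\sqrt d$. Couple it to $s_i$ coordinate by coordinate, independently of the other seeds, so that each coordinate differs with probability at most $\zeta/\sqrt d$. Let $g'$ be the matrix obtained by using $s'_i$ in place of $s_i$. By \eqref{eq:chi}, the laws of $g$ and $g'$ are at total variation distance $O(\zeta)$.

Only column $i$ changes. The difference $g'_{ei}-g_{ei}$ has variance at most $\zeta/\sqrt d$ and mean
\[
\zeta\ip{\mu_a-\mu_b}{y_e}/d=\zeta(\delta_{ea}-\delta_{eb})/d.
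\]
By equidistance, this mean is within $2B\zeta/\sqrt d$ of $g^*_{ei}-g_{ei}$, for every $e$. By Chebyshev's inequality, $g'$ is within $2d^{-1/5}$ of $g^*$ in every entry, except with probability $k\zeta d^{-1/10}\le\zeta$.

Every function $Q_{e\cdot}$ is $\kappa^{-1}$-Lipschitz in each entry of $g$, because of the term $\kappa\xi$. Hence $|\Psi(g')-\Psi(g^*)|=O(d^{-1/5}/(\eps\rho))=o(\tau)$. Together with \eqref{eq:gain}, this gives $\Psi(g')>\Psi(g)+4\tau$, except with probability $O(\eps^6)$. Therefore
\[
\Pr[\Psi(g)\ge-2\tau]\le\Pr[\Psi(g')>2\tau]+O(\eps^6)\le\Pr[\Psi(g)>2\tau]+O(\eps^6).
\]
That is, $\Pr[|\Psi(g)|\le2\tau]=O(\eps^6)$. A union bound over the at most $\eps^{-3}$ triples $(a,i,j)$, together with \eqref{eq:shares}, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Say that a block is \emph{split} if it meets more than one cluster. A partition with no split block and no empty cluster is planted. There are two cases for the seeds.

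\medskip\noindent\emph{Case 1: Every block contains a seed.}
By \eqref{eq:score}, $P^1$ and the partitions after it are planted.

\medskip\noindent\emph{Case 2: Some block contains no seed.}
Apply Lemma~\ref{lem:ties}. In \eqref{eq:score}, the favorite of block $a$ has an advantage of at least $\Delta_a\tau\ge dM^{-1/10}$ over every other cluster. The remaining terms are $O(\lambda+d/(\tau n))=O(dM^{-9/20})$. So w.h.p.\ every block moves as a whole to its favorite, and $P^2$ has no split block.

\medskip
We next describe the later iterations under the random and farthest rules. Call a cluster \emph{merged} if it is a union of at least two blocks, and call these blocks merged too. Call a partition \emph{nested} if every nonempty cluster is merged or lies inside one block. Let $N_r$ be the number of merged blocks of $P^r$. A nested partition with no merged block is planted, since each block then needs its own cluster. A center is \emph{pure for $a$} if its source lies in $C_a$.

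Let $P^r$ be nested, and let $u\in C_a$. By \eqref{eq:score}, up to an error $O(\lambda+d/(\eps n))=o(\eps^2d)$, the distance from $x_u$ to a new center is
\begin{equation}\label{eq:three}
\begin{cases}
\text{at most }\delta_{aa}&\text{if the center is pure for }a,\\
\text{in }[\delta_{aa}+\eps^2d,\ \delta-\eps^2d]&\text{if its source is a merged cluster containing }C_a,\\
\delta&\text{otherwise.}
\end{cases}
\end{equation}
The middle line holds because the share of $C_a$ lies in $[\eps,1-\eps]$. So $u$ joins a center pure for $a$ if there is one, and otherwise stays in its merged cluster. It follows that $P^{r+1}$ is nested and that no new block becomes merged. A merged block that receives a restarted center stops being merged, and a planted partition stays planted.

\medskip\noindent\emph{Proof of (a).}
If $k=2$, then $\pi_1+\pi_2=1$. So the blocks have different favorites, and $P^2$ is planted.

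Now let all $\delta_{aa}$ be equal, and use the farthest rule. Suppose that $P^r$ has no split block and $N_r>0$. If it has $m$ merged clusters, then $1\le m\le N_r/2$, and exactly $N_r-m$ clusters are empty. By \eqref{eq:three}, a farthest point lies in a block with no pure center, as long as such a block exists. The $N_r-m$ restarted centers therefore lie in distinct merged blocks. No block has two pure centers, so $P^{r+1}$ has no split block, and $N_{r+1}\le m\le N_r/2$. Since $N_2\le k$ and $N_r$ is never $1$, we get $N_r=0$ for $r=2+\lfloor\log_2k\rfloor$.

The stopping rule does not halt at a wrong partition. If $P^1=P^2$, this partition has no empty cluster and no split block, so it is planted. After that, $N_r$ strictly decreases until it is zero.

\medskip\noindent\emph{Proof of (b).}
We show that from any nested partition with $N_r>0$, the number of merged blocks drops within two iterations with probability $n^{-O(1)}$. If some cluster is empty, its new center lies in a merged block with probability at least $\eps_0$. Otherwise some block $C_a$ is split. Let $S$ be its largest cluster, so that $|S|\ge\eps_0^2n$. We bound from below the probability that this cluster becomes empty.

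For $b\ne a$ we have $\ip{y_a}{y_a-y_b}=2(\delta_{ab}-\delta_{aa})\ge\eps_0d$, and hence $\|y_a\|_2^2\ge\eps_0^2d/4$. By Hoeffding's inequality, w.h.p.\ the data satisfy, for all $a$ and all $u\in C_a$,
\[
\sum_l\mu_{al}(1-\mu_{al})\,y_{al}(1-2x_{ul})\ge\kappa\eps_0^2d/8-o(d).
\]
Fix data for which this, \eqref{eq:op}, and the bound on pairwise distances hold. Write $m=m_S$. By \eqref{eq:op}, $\|m-\mu_a\|_1=o(d)$. For a constant $J$, let $\eta=J\lambda/d=o(1)$, and define $m'\in[0,1]^d$ by
\[
m'_l=m_l+\eta\,m_l(1-m_l)\,y_{al}.
\]
Then $\ip{m'-m}{\one-2x_u}\ge J\kappa\eps_0^2\lambda/9$ for every $u\in C_a$.

Under $\Pr_m$, the mean of $H(x_u,c)$ is at least $\delta_{aa}-d/|S|-4\lambda$. The assumption $d\le An^2\log n$ gives $d/|S|\le\sqrt A\,\lambda/\eps_0^2$. So we can choose $J=J(\kappa,\eps_0,A)$ such that the mean under $\Pr_{m'}$ is at least $\delta_{aa}+9\lambda$ for every $u\in C_a$. By Hoeffding's inequality, the event
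\[
\mathcal E=\{H(x_u,c)>\delta_{aa}+6\lambda\text{ for all }u\in C_a\}
\]
has $\Pr_{m'}[\mathcal E]\ge1/2$. In \eqref{eq:chi} we have $\chi\le\eta^2d=J^2\log n$. Thus the actual center satisfies $\mathcal E$ with probability at least $n^{-J^2}/4$.

Independently, the center of another cluster inside $C_a$ is within $\delta_{aa}+6\lambda$ of all points of $C_a$ with probability at least $1/2$, by \eqref{eq:score} with $L=2$. When both events occur, no point of $C_a$ joins $c$. By \eqref{eq:three}, no other point joins it either.

Let $K=\lceil J^2\rceil+1$, and choose $L\ge2$ with $2L^2>K+2$. Suppose $N_r>0$ and \eqref{eq:score} has held so far. We have shown that, with conditional probability at least $\eps_0n^{-J^2}/8$, within two iterations either the number of merged blocks drops or \eqref{eq:score} fails. W.h.p.\ there is no failure in $n^K$ iterations. At most $k\le1/\eps_0$ drops are needed, so w.h.p.\ $P^{n^K}$ is planted.

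\medskip\noindent\emph{Proof of (c).}
With probability $k^{-k}+o(1)$, we have $s_1,s_2\in C_1$ and $s_i\in C_i$ for $i\ge3$. In that case $\E g_{11}=\E g_{12}$, and all $\E g_{2i}$ are equal. The columns of $g-\E g$ are independent and converge to centered Gaussians, and $g_{23}$ has positive limiting variance. So for each constant $R$, the event
\[
|g_{11}-g_{12}|\le1,\qquad g_{23}\le\min_{i\ne3}g_{2i}-R
\]
has probability bounded away from zero. On this event, $Q_{11},Q_{12}\le\Phi(1/\kappa)$ and $Q_{23}\ge1-k\Phi(-R/2)$.

All of $C_1$ joins clusters $1$ and $2$. By Lemma~\ref{lem:first}, each of the two receives at least a $\Phi(-1/\kappa)-o(1)$ fraction of it. For a large constant $R$, the share of $C_2$ is therefore above $2/5$ in $P^1_3$ and below $1/5$ in every other cluster. By Case~2, the partition $P^2$ has $P^2_3=C_2\cup C_3$ and $P^2_i=C_i$ for $i\ge4$. One of its first two clusters is $C_1$, and the other is empty.

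Under the keep rule, \eqref{eq:score} and induction show that for $i\in\{1,2\}$ the source of center $i$ is always $P^1_i$ or a subset of $C_1$, and that the other clusters do not change. Indeed, $C_1$ has share above $4/5$ in these sources, while $C_2$ and $C_3$ each have share $1/2$ in cluster $3$.

Under the random rule, the restarted center is some $x_v$ with $v\in C_1$, with probability $1/k$. The point $v$ joins it. Every other point of $C_1$ belongs to the source of its own center. In \eqref{eq:score} this gives that center an advantage over $x_v$ of at least $\delta_{11}/n\ge\kappa d/n$. This is $\omega(\lambda)$ when $d/(n^2\log n)\to\infty$. So the clusters remain $\{v\}$, $C_1\setminus\{v\}$, $C_2\cup C_3$, $C_4,\dots,C_k$ through iteration $n^A$.
\end{proof}

\begin{remark}
The case $k=2$ of Theorem~\ref{thm:many}(a) needs no symmetry. It applies to any two Bernoulli product distributions with parameters in $[\kappa,1-\kappa]$, weights at least $M^{-\gamma}$, and $\delta_{12}\ge\max(\delta_{11},\delta_{22})+M^{-\gamma}d$.

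In the corrupted codewords model of \cite{GKP22}, each of $k$ equal blocks consists of noisy copies of a uniformly random codeword. Let each bit be flipped with constant probability $\nu\in(0,1/2)$. Given the codewords, this is a Bernoulli mixture with $\delta_{aa}=2\nu(1-\nu)d$. By Hoeffding's inequality, $|\delta_{ab}-d/2|\le B\sqrt d$ for all $a\ne b$, except with probability $k^2\eps^8$. So part (a) gives exact recovery in this model for all $k\le M^\gamma$.
\end{remark}

\section{Conclusion}

For two blocks, we found the exact range of $t$ in which \SM$(t)$ succeeds from random seeds, and the sharp number of features that a fixed number of iterations needs. For many blocks, we showed that \SM$(1)$ frees its misplaced centers by itself, so that a simple restart of empty clusters gives exact recovery. Our analysis keeps all Bernoulli parameters away from $0$ and $1$, and so it excludes $q=0$ and vanishing densities. It remains open to find the thresholds in $t$ and $d$ for $k\ge3$, and the best exponent $K$ for random restarts. Another question is whether Theorem~\ref{thm:many}(b) extends to all mixtures in which $\delta_{ab}-\delta_{aa}=\Omega(d)$ for $a\ne b$.

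\end{document}
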